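\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\ntk}{\bar{\mathcal{K}}}

\title{An Elementary Treatment of Deep Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Agarwal, Awasthi and Kale that an infinitely wide random network with a normalized non-linear activation decorrelates its inputs exponentially fast in the depth. The hypotheses and constants are unchanged. Earlier proofs rest on the Hermite expansion of the activation. Ours replaces that theory by one application of the Cauchy--Schwarz inequality and a first-order Taylor expansion of the Gaussian density. We also shorten the proofs of the companion theorems on the neural tangent kernel and on smallest eigenvalues. For the neural tangent kernel, the shorter proof halves the depth required.
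\end{abstract}

\section{Introduction}

The speed at which gradient descent trains a very wide neural network is controlled by the condition number of a kernel matrix of the data. \citet{aak} showed that depth improves this condition number. If the activation is non-linear and has mean zero and variance one on a standard Gaussian input, then the off-diagonal entries of the top layer kernel matrix decay exponentially with the number of layers. This is their main theorem.

Their proof starts from a complete description of the map by which one layer transforms correlations: it is a power series whose coefficients are the squared Hermite coefficients of the activation. The deduction from this description is short. The description itself requires the orthogonality of the Hermite polynomials, their completeness in Gaussian $L^2$, and Mehler's identity for their correlations in every degree.

In this paper we show that none of these is needed. Remove the linear part of the activation, and let $R(\rho)$ be the absolute correlation of what remains on two $\rho$-correlated inputs, divided by $\rho^2$. Taylor's theorem shows that $R$ is bounded, and Cauchy--Schwarz shows that $R(\rho)^2\le R(\rho^2)$. A bounded function with this property cannot exceed $1$. This is the only fact about a layer that the theorem needs.

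\subsection{Our contributions}

\begin{enumerate}
\item \textbf{The main theorem from first principles.} We prove the top layer bound (Theorem~\ref{thm:top}) for every normalized non-linear activation, with no continuity assumption. The proof uses no basis, series expansion or approximation argument. It consists of Lemma~\ref{lem:one} and Appendix~\ref{app:top}.

\item \textbf{The same induction for the neural tangent kernel.} The original proof writes this kernel as a sum of products over layers and splits into cases at depth $L/2$. We observe that the tangent kernel contracts by the same factor per layer as the top layer kernel. The induction step then takes one line and gives a stronger bound (Theorem~\ref{thm:ntk}).

\item \textbf{Smallest eigenvalues without Schoenberg's theorem.} We obtain the eigenvalue bounds (Theorem~\ref{thm:eig}) by exhibiting the relevant matrix as a matrix of second moments.
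\end{enumerate}

\subsection{Related work}

Dual activations and their Hermite series were developed by \citet{dfs}, on whom \citet{aak} rely. The other global convergence proofs that we know also start from this series. \citet{ltb} read it as the generating function of a branching process. The closest works are those of \citet{jdb} and \citet{jh}, who use it to show that $|\rho|/(1-|\rho|)$ shrinks by a factor $1+\mu$ in each layer, with $\mu$ as defined below. This gives a bound without cases, and we use their potential in Corollary~\ref{cor:cn}. It does not recover the constants of the main theorem: after one layer, starting at $\rho=\frac12$, it gives $\frac1{2+\mu}$, whereas the theorem gives $\frac{2-\mu}{4}$.

The inequalities in our Lemmas~\ref{lem:one} and~\ref{lem:eig} are known, and what we contribute is their proofs. Both are used by \citet{aak}, and the first is the second-order form of the inequality of \citet{gebelein}. Our proof of it adapts a principle from the theory of reversible Markov semigroups: by log-convexity, exponential decay with some constant implies the same decay with constant one. See \citet{rw} and \citet[Lemmas 1.2 and 2.1]{cgr}. We need only the midpoint case of log-convexity, which we prove directly. The scalar calculation that ends Appendix~\ref{app:top} is dictated by the form of the bound and is that of \citet{aak}. Appendix~\ref{app:ntk} uses the Gaussian rotation of Maurey and Pisier \citep{pisier}, and Lemma~\ref{lem:eig} uses the standard device of splitting white noise off a Gaussian vector.

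\section{Notation and preliminaries}

Throughout, $X\sim\normal(0,1)$, with density $\varphi$. A pair $(X,Y)$ is \emph{$\rho$-correlated} if it is jointly Gaussian with standard marginals and $\E[XY]=\rho$. If $\E[f(X)^2]<\infty$, the \emph{dual} of $f$ is
\[
\hat f(\rho):=\E[f(X)f(Y)],\qquad (X,Y)\text{ $\rho$-correlated},\quad \rho\in[-1,1].
\]
By Cauchy--Schwarz, $|\hat f(\rho)|\le\hat f(1)=\E[f(X)^2]$. We write $\hat f[A]$ for the entrywise application of $\hat f$ to a matrix, $\odot$ for the entrywise product, and $\kappa(A)=\lambda_{\max}(A)/\lambda_{\min}(A)$.

The inputs are unit vectors $x_1,\dots,x_n\in\mathbb{R}^d$, $n\ge2$, with Gram matrix $\underline K$. Fix $\delta\in(0,1)$.

\begin{assumption}\label{ass:sep}
$|x_i\cdot x_j|\le1-\delta$ whenever $i\ne j$.
\end{assumption}

The activation $\sigma$ is non-linear and \emph{normalized}, meaning that $\E[\sigma(X)]=0$ and $\E[\sigma(X)^2]=1$. Its \emph{coefficient of non-linearity} is
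\[
\mu:=1-\E[X\sigma(X)]^2.
\]
This is the squared $L^2$ distance from $\sigma(X)$ to the multiples of $X$, so $0<\mu\le1$.

The network of width $m$ and depth $L$ computes the features $\Phi_0(x)=x$ and $\Phi_{l}(x)=m^{-1/2}\sigma(W_{l}\Phi_{l-1}(x))$, and outputs $v\cdot\Phi_L(x)$. The entries of $v$ and of the $W_l$ are independent standard Gaussians. At infinite width, the Gram matrices of the features are
\begin{equation}\label{eq:K}
K^{0}=\underline K,\qquad K^{l+1}=\hat\sigma[K^{l}],
\end{equation}
where superscripts index layers. They all have unit diagonal. The \emph{top layer kernel matrix} is $\bar K:=K^L$. We take the standard formula \eqref{eq:K} as the definition of the infinite-width kernel, since it makes sense for every normalized $\sigma$. Appendix~\ref{app:limit} recalls how it arises from the law of large numbers.

\section{Main results on conditioning}

All proofs are in Appendix~\ref{app:analysis}.

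\subsection{Top layer kernel matrix}

The bound of \citet{aak} is expressed through
\[
L_0:=\max\left\{\left\lceil\frac{\log\frac1{2\delta}}{\log(1+\frac\mu2)}\right\rceil,0\right\},
\qquad
B(L,\delta):=\begin{cases}
1-\delta(1+\frac\mu2)^L&\text{if }L\le L_0,\\[2pt]
\frac12(1-\frac\mu2)^{L-L_0}&\text{if }L>L_0.
\end{cases}
\]
All our estimates go through one non-increasing sequence in $[0,1)$:
\[
r_0:=1-\delta,\qquad r_{l+1}:=q(r_l),\qquad\text{where }q(r):=(1-\mu)r+\mu r^2.
\]
The following is the main theorem of \citet[Section 3.1]{aak}, with $r_L$ inserted.

\begin{theorem}\label{thm:top}
If Assumption~\ref{ass:sep} holds, then $|\bar K_{ij}|\le r_L\le B(L,\delta)$ for every $L$ and all $i\ne j$.
\end{theorem}

The bound $r_L$ is attained when $x_i\cdot x_j=1-\delta$ and $\sigma(u)=\sqrt{1-\mu}\,u+\sqrt{\mu/2}\,(u^2-1)$, since then $\hat\sigma=q$.

\subsection{Neural tangent kernel matrix}

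The tangent kernel involves the derivative $\dot\sigma$. In statements about it, $\sigma$ is understood to be locally absolutely continuous with $s:=\E[\dot\sigma(X)^2]<\infty$, as is implicit in \citet{aak}. The infinite-width \emph{neural tangent kernel matrix} \citep{ntk,arora} is $\ntk:=\Theta^L$, where\footnote{The formula printed in \citet{aak} corresponds to putting $K^{l+1}$ in place of $K^l$ inside $\hat{\dot\sigma}$. Our proofs cover that version too, because $r_{l+1}\le r_l$.}
\begin{equation}\label{eq:ntk}
\Theta^0=\underline K,\qquad \Theta^{l+1}=K^{l+1}+\hat{\dot\sigma}[K^l]\odot\Theta^l.
\end{equation}

\begin{theorem}\label{thm:ntk}
The matrix $\ntk$ has constant diagonal. If Assumption~\ref{ass:sep} holds, then $|\ntk_{ij}|\le r_L\,\ntk_{11}$ for every $L$ and all $i\ne j$.
\end{theorem}

\citet[Section 3.2]{aak} prove this for $L\ge2L_0$, with $2B(L/2,\delta)$ in place of $r_L$. Their statement follows from ours, as $r_L\le r_{\lceil L/2\rceil}\le B(\lceil L/2\rceil,\delta)\le B(L/2,\delta)$.

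\subsection{Conditioning under a stronger assumption}

When the input Gram matrix is non-singular, the same sequence controls the smallest eigenvalues.

\begin{assumption}\label{ass:eig}
$\underline K\succeq\delta I$.
\end{assumption}

\begin{theorem}\label{thm:eig}
If Assumption~\ref{ass:eig} holds, then $\bar K\succeq(1-r_L)I$ and $\ntk\succeq(1-r_L)\ntk_{11}I$ for every $L$.
\end{theorem}

This contains both theorems of \citet[Section 3.3]{aak}. Their four bounds on condition numbers are contained in the next statement.

\begin{corollary}\label{cor:cn}
Let $A$ be either $\bar K$ or $\ntk$, and let $L_1:=L_0+\bigl\lceil\frac{\log n}{-\log(1-\mu/2)}\bigr\rceil$.
\begin{enumerate}
\item Assumption~\ref{ass:sep} implies $\kappa(A)\le1+2(1-\frac\mu2)^{L-L_1}$ for $L\ge L_1$.
\item Assumption~\ref{ass:eig} implies $\kappa(A)\le1+\frac n\delta(1+\mu)^{-L}$ for every $L$.
\end{enumerate}
\end{corollary}

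\section{Conclusions and future directions}

Conditioning by depth needs two properties of Gaussian noise: correlations multiply when noise is applied twice, and the joint density is smooth near independence. We have treated normalized activations and unit-length inputs, and have not revisited the extensions and applications in \citet{aak}. A natural next question is whether this approach can weaken the hypotheses that they place on the activation when the inputs have arbitrary lengths.

\appendix

\section{Conditioning Analysis}\label{app:analysis}

\begin{lemma}[\textbf{One-layer lemma}]\label{lem:one}
Suppose $\E[f(X)^2]<\infty$. Let $a=\E[f(X)]$, $b=\E[Xf(X)]$ and $c=\E[f(X)^2]-a^2-b^2$. Then
\[
|\hat f(\rho)-a^2-b^2\rho|\le c\rho^2\qquad\text{for all }\rho\in[-1,1].
\]
\end{lemma}

\begin{proof}
Let $g(u)=f(u)-a-bu$, so that $\E[g(X)]=\E[Xg(X)]=0$. For a $\rho$-correlated pair, also $\E[Yg(X)]=\rho\,\E[Xg(X)]=0$. Hence $\hat f(\rho)=a^2+b^2\rho+\hat g(\rho)$, and in particular $c=\hat g(1)\ge0$. We must show that
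\[
M:=\sup_{0<|\rho|\le1}\frac{|\hat g(\rho)|}{\rho^2}
\]
is at most $c$. This follows from the two claims below.

\emph{Claim 1: $M^2\le cM$.} Given $X$, draw $Y$ and $Y'$ independently from $\normal(\rho X,1-\rho^2)$. Then $(X,Y)$ is $\rho$-correlated and $(Y,Y')$ is $\rho^2$-correlated. By Cauchy--Schwarz,
\[
\hat g(\rho)^2=\E\bigl[g(X)\,\E[g(Y)\mid X]\bigr]^2\le c\,\E\bigl[\E[g(Y)\mid X]^2\bigr]=c\,\E[g(Y)g(Y')]=c\,\hat g(\rho^2).
\]
Divide by $\rho^4$ and take the supremum.

\emph{Claim 2: $M<\infty$.} Since $|\hat g|\le c$, it suffices to consider $|\rho|\le\frac12$. The density of a $\rho$-correlated pair,
\[
p_\rho(u,v)=\frac1{2\pi\sqrt{1-\rho^2}}\exp\Bigl(-\frac{u^2-2\rho uv+v^2}{2(1-\rho^2)}\Bigr),
\]
is then at most $e^{-(u^2+v^2)/3}$, because $2|uv|\le u^2+v^2$. Its second derivative in $\rho$ is $p_\rho$ times a polynomial in $(u,v)$ of degree at most four with bounded coefficients. Taylor's theorem at $\rho=0$ therefore gives an absolute constant $C$ such that
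\[
\bigl|p_\rho(u,v)-(1+\rho uv)\varphi(u)\varphi(v)\bigr|\le C\rho^2w(u)w(v),\qquad w(u):=(1+u^4)e^{-u^2/3}.
\]
The term $(1+\rho uv)\varphi(u)\varphi(v)$ integrates to zero against $g(u)g(v)$. So
\[
\frac{|\hat g(\rho)|}{\rho^2}\le C\Bigl(\int|g|\,w\Bigr)^2\le Cc\int\frac{w^2}{\varphi}<\infty.\qedhere
\]
\end{proof}

\subsection{Top Layer Kernel Matrix}\label{app:top}

\begin{proof}[Proof of Theorem~\ref{thm:top}]
For $f=\sigma$ we have $a=0$, $b^2=1-\mu$ and $c=\mu$, so Lemma~\ref{lem:one} gives
\begin{equation}\label{eq:layer}
|\hat\sigma(\rho)|\le q(|\rho|).
\end{equation}
As $q$ is increasing on $[0,1]$, induction on \eqref{eq:K} gives $|K^l_{ij}|\le r_l$ for $i\ne j$.

To compare $r_L$ with $B(L,\delta)$, note that
\begin{align*}
1-q(r)&=(1+\mu r)(1-r)\ge(1+\tfrac\mu2)(1-r)&&\text{for }r\in[\tfrac12,1],\\
q(r)&=(1-\mu+\mu r)\,r\le(1-\tfrac\mu2)\,r&&\text{for }r\in[0,\tfrac12].
\end{align*}
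By definition, $L_0$ is the first integer $l\ge0$ with $1-\delta(1+\frac\mu2)^l\le\frac12$. Starting from $r_0=B(0,\delta)$, the first line therefore gives $r_{l+1}\le q(B(l,\delta))\le B(l+1,\delta)$ for each $l<L_0$. In particular $r_{L_0}\le\frac12$, and the second line gives the bound for $L>L_0$.
\end{proof}

This completes the proof of the main theorem. The rest of this appendix proves the companion results.

\subsection{Neural Tangent Kernel Matrix}\label{app:ntk}

Write $t_l:=1-\mu+\mu r_l$, so that $r_{l+1}=t_lr_l$. The same factor bounds the dual of $\dot\sigma$.

\begin{lemma}\label{lem:dot}
If $|\rho|\le r_l$, then $|\hat{\dot\sigma}(\rho)|\le s\,t_l$.
\end{lemma}

\begin{proof}
First, $s\ge1$. This is the Gaussian Poincar\'e inequality, and it can be read off from \eqref{eq:layer}. Let $X_\tau=X\cos\tau+Z\sin\tau$, where $Z$ is an independent copy of $X$. For each $\tau$, the variable $X_\tau$ and its derivative $\dot X_\tau$ are independent standard Gaussians. For $0<\theta<\pi/2$, \eqref{eq:layer} gives $\hat\sigma(\cos\theta)\le\cos\theta$, so
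\[
2(1-\cos\theta)\le\E\bigl[(\sigma(X_\theta)-\sigma(X_0))^2\bigr]=\E\Bigl[\Bigl(\int_0^\theta\dot\sigma(X_\tau)\dot X_\tau\,d\tau\Bigr)^2\Bigr]\le\theta^2s.
\]
Divide by $\theta^2$ and let $\theta\to0$.

Now apply Lemma~\ref{lem:one} to $f=\dot\sigma$. Integration by parts gives $a=\E[X\sigma(X)]$, so $a^2=1-\mu\le s(1-\mu)$. Hence
\[
|\hat{\dot\sigma}(\rho)|\le a^2+(b^2+c)r_l=a^2(1-r_l)+sr_l\le s\,t_l.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ntk}]
By \eqref{eq:ntk}, every diagonal entry of $\Theta^l$ equals $D_l$, where $D_0=1$ and $D_{l+1}=1+sD_l$. Let $i\ne j$. The bound $|\Theta^l_{ij}|\le r_lD_l$ holds for $l=0$. If it holds for $l$, then Theorem~\ref{thm:top} and Lemma~\ref{lem:dot} give
\[
|\Theta^{l+1}_{ij}|\le r_{l+1}+s\,t_l\cdot r_lD_l=r_{l+1}D_{l+1}.\qedhere
\]
\end{proof}

\subsection{Smallest Eigenvalues and Condition Numbers}

\begin{lemma}[\textbf{Eigenvalue lemma}]\label{lem:eig}
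Suppose $\E[f(X)^2]<\infty$ and $r\in[0,1]$. If $G$ has unit diagonal and $G\succeq(1-r)I$, then $\hat f[G]\succeq(\hat f(1)-\hat f(r))I$.
\end{lemma}

\begin{proof}
Draw $U\sim\normal(0,G-(1-r)I)$, and then draw $Z$ and $Z'$ independently from $\normal(U,(1-r)I)$. The pair $(Z_i,Z'_j)$ is $G_{ij}$-correlated if $i\ne j$, and $r$-correlated if $i=j$. So the random vector $h$ with entries $h_i=\E[f(Z_i)\mid U]$ satisfies
\[
\hat f[G]-(\hat f(1)-\hat f(r))I=\E[f(Z)f(Z')^\top]=\E[hh^\top]\succeq0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eig}]
Lemma~\ref{lem:eig} and \eqref{eq:layer} give $K^l\succeq(1-r_l)I$ by induction on $l$. Lemmas~\ref{lem:dot} and~\ref{lem:eig} then give $\hat{\dot\sigma}[K^l]\succeq s(1-t_l)I$. Next,
\begin{align*}
\Theta^{l+1}-(1-r_{l+1})D_{l+1}I
={}&\bigl(K^{l+1}-(1-r_{l+1})I\bigr)\\
&+\bigl(\hat{\dot\sigma}[K^l]-s(1-t_l)I\bigr)\odot\bigl(\Theta^l-(1-r_l)D_lI\bigr).
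\end{align*}
Off the diagonal this identity is \eqref{eq:ntk}, and on the diagonal it reads $r_{l+1}D_{l+1}=r_{l+1}+st_l\cdot r_lD_l$. Sums and entrywise products of positive semidefinite matrices are positive semidefinite, the latter by Schur's product theorem. So $\Theta^l\succeq(1-r_l)D_lI$ by induction, starting from Assumption~\ref{ass:eig}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cn}]
Scale $A$ to have unit diagonal. In part 1, Theorems~\ref{thm:top} and~\ref{thm:ntk} and Gershgorin's theorem place the eigenvalues of $A$ within $nr_L$ of $1$. Moreover $nr_L\le\frac12(1-\frac\mu2)^{L-L_1}\le\frac12$. Thus $\kappa(A)\le\frac{1+nr_L}{1-nr_L}\le1+4nr_L$, which gives the claim.

In part 2, the eigenvalues sum to $n$, and each is at least $1-r_L$ by Theorem~\ref{thm:eig}. So $\lambda_{\max}(A)\le1+(n-1)r_L$, and $\kappa(A)\le1+n\frac{r_L}{1-r_L}$. Finally, $\frac{r_0}{1-r_0}\le\frac1\delta$ and
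\[
\frac{r_{l+1}}{1-r_{l+1}}=\Bigl(1-\frac{\mu}{1+\mu r_l}\Bigr)\frac{r_l}{1-r_l}\le\frac1{1+\mu}\cdot\frac{r_l}{1-r_l}.\qedhere
\]
\end{proof}

\section{The Infinite-Width Limit}\label{app:limit}

For completeness we recall why \eqref{eq:K} describes wide networks; see \citet{dfs} for quantitative versions. At finite width the features do not have exactly unit length, so this step calls for a growth condition on $\sigma$. We use $|\sigma(u)|\le Ce^{C|u|}$, together with Assumption~\ref{ass:sep}. No growth condition is used in Appendix~\ref{app:analysis}.

Let $K^{l,m}$ be the Gram matrix of $\Phi_l(x_1),\dots,\Phi_l(x_n)$ at width $m$. Suppose that $K^{l,m}\to K^l$ almost surely, which is trivial for $l=0$. Given the first $l$ layers, $K^{l+1,m}_{ij}$ is an average of $m$ independent copies of $\sigma(Z_i)\sigma(Z_j)$, where $Z\sim\normal(0,K^{l,m})$. On the event that the diagonal entries of $K^{l,m}$ are at most $2$, the conditional fourth central moment of this average is $O(m^{-2})$. By Markov's inequality and the Borel--Cantelli lemma, the average differs from its conditional mean by $o(1)$ almost surely. That mean tends to $\hat\sigma(K^l_{ij})$ by dominated convergence of the Gaussian densities, since $K^l_{ii}=1$ and $|K^l_{ij}|\le r_l<1$ for $i\ne j$. Hence $K^{l+1,m}\to K^{l+1}$ almost surely.

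\end{document}
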